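# Making Least-Squares Mixtures Minimax with Two Noise Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing least-squares fits with exponential weights gives an exact oracle inequality, but the mixture can have larger risk than ordinary least squares. We ask whether a better choice of models can prevent this, with the fits and the weights left as they are.

No nontrivial finite or countable class of models gives a minimax mixture, whatever the temperature and the prior. Yet every finite class can be repaired: add two regressors of pure noise to each model, and let the weights run over the noise as well. The resulting estimator has a closed form, is minimax for every design, and obeys the original oracle inequality up to an additive 2.

We determine exactly which temperatures and numbers of noise regressors guarantee minimaxity. Two regressors are necessary, and the weight parameter $\beta=1/4$ is the only one that gives both guarantees in all dimensions. No minimax estimator can improve the additive 2 in general. A variant of the construction makes this cost exponentially small in the residual dimension of the model. With three noise regressors, minimaxity extends to unknown variance.

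# Chapter 1. Overview

Two guarantees are commonly wanted from a regression procedure. It should do almost as well as the best candidate model, and it should never do worse than least squares on all the regressors. The first is an oracle inequality. The second is minimaxity.

Leung (2004) proves the first for a mixture of least-squares estimators. He notes that his leading-term mixture lacks the second, and suggests that a more symmetric class of subsets might have it (his Example 2.27 and the remark after it). He obtains minimaxity only after changing to James–Stein components, which doubles the complexity term in his bound.

We keep the least-squares components and ask: **which model classes make the mixture minimax, and at what cost in the oracle inequality?** The Stein effect, absent from every component, must then be produced by the mixing alone.

## 1.1 Problem Statement

A regression with a design of rank $d$ and known variance reduces to $X\sim N_d(\theta,I)$ under squared-error loss. An estimator is *minimax* if its risk is at most $d$ for all $\theta$.

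A *model* is a linear subspace $V\subseteq\mathbb R^d$, so the design need not be orthogonal. Let $P_V$ be the projection onto $V$, and $Q_V=I-P_V$. The risk of $P_VX$ and its unbiased estimate are
$$r_V=\dim V+|Q_V\theta|^2,\qquad \hat r_V=|Q_VX|^2+2\dim V-d .$$
For $0<\beta<\infty$ and any Borel probability $\pi$ on the set of models, the *mixture* is
$$\hat\theta=\frac1{q(X)}\int P_VX\,e^{-\beta\hat r_V}\,\pi(dV),\qquad q(X)=\int e^{-\beta\hat r_V}\,\pi(dV).\tag{1.1}$$
For a finite class $\{V_m\}$ with prior masses $\pi_m>0$ and $\beta=1/4$, the bound of Leung (2004) and Leung and Barron (2006) is
$$\mathbb E|\hat\theta-\theta|^2\le\min_m\Big[r_m+4\log\frac1{\pi_m}\Big].\tag{1.2}$$

We *add $j$ noise regressors* to this class by using the following prior in (1.1). Draw $m$ with probability $\pi_m$, draw $\xi_1,\dots,\xi_j$ independently from $N_d(0,I)$, and take
$$V=V_m+\operatorname{span}(\xi_1,\dots,\xi_j).$$

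The noise is integrated out, so the estimator is not randomized. For $j=2$ and $\beta=1/4$, put
$$a_m=\frac{d-\dim V_m-2}{2},\qquad z_m=\frac{|Q_mX|^2}{4},\qquad I(a,z)=\int_0^1s^{a-1}e^{-zs}\,ds .$$
By (2.8) below, the estimator is
$$\hat\theta=X-\frac{\sum_{a_m>0}\pi_m\,a_me^{a_m}I(a_m+1,z_m)\,Q_mX}{\sum_{a_m>0}\pi_m\,a_me^{a_m}I(a_m,z_m)+\sum_{a_m\le0}\pi_m}.\tag{1.3}$$
It needs only the original residuals and two incomplete gamma functions per model. For every class and every prior we will show (Theorem 2.14)
$$\mathbb E|\hat\theta-\theta|^2\le d\wedge\min_m\Big[r_m+2+4\log\frac1{\pi_m}\Big].\tag{1.4}$$

The construction is sharp in four respects.

1. A continuum of models is necessary (Corollary 2.6).
2. For $j<d$, adding $j$ noise regressors makes every class minimax if and only if $j\ge2$ and $4\beta(d-2)\ge d-j$ (Theorem 2.13).
3. For $\beta>1/4$ the excess over the best model is unbounded, even with two models (Proposition 2.16).
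4. The additive 2 cannot be lowered uniformly by any minimax estimator. For a model of codimension $n$, the best possible additive term is $e^{-\Theta(n)}$ as $n\to\infty$ (Theorem 3.3 and Proposition 3.4).

## 1.2 Background

### 1.2.1 Least-Squares Estimators

Dalalyan and Salmon (2012) extend (1.2) to general priors and to classes of affine estimators. Rigollet and Tsybakov (2012) develop its consequences for sparse regression, and Bellec (2018) obtains deviation bounds by Q-aggregation. Applied to the full model, such inequalities give $d$ plus a positive remainder, so they do not yield minimaxity. Hartigan (2002) showed that the mixture with $d=1$ and $\beta=1/2$ is not minimax.

With a different weighting rule, Mallows averaging dominates least squares for nested models whose regressors enter in sufficiently large groups (Hansen, 2014; Zhang, Ullah and Zhao, 2016). We assume neither nesting nor grouping.

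Noise regressors and ensembles of random fits are known to act asymptotically like a ridge penalty (Kobak, Lomond and Sanchez, 2020; LeJeune, Javadi and Baraniuk, 2020). Here the number of noise regressors is fixed, the weights determine the shrinkage, and the conclusions hold in finite samples.

### 1.2.2 Shrinkage Estimators

Stein (1981) derived minimaxity from superharmonicity. George (1986a,b) used the fact that sums of superharmonic functions are superharmonic to shrink towards several targets, and we use the same idea. Bhagwat, Strawderman and George (2026) construct proper Bayes versions for point targets, and study their closeness to the best target by simulation.

The closest result to (1.4) that we know is Leung's. His two-set James–Stein mixture over coordinate subsets is minimax at $\beta=1/8$, with remainder $1+8\log(1/\pi_m)$. Bound (1.4) halves the logarithmic term and allows arbitrary designs. His targets are James–Stein risks, which are often below $r_m$, so neither bound implies the other.

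## 1.3 Outline

Chapter 2 gives a necessary condition for minimaxity and shows that noise regressors achieve it. It also extends the minimaxity of Leung's shrinkage mixture from $\beta\le1/8$ to $\beta\le1/2$. Chapter 3 studies the cost of minimaxity and treats unknown variance. Chapter 4 contains some discussion.

**A note on the notation.** A subscript $m$ stands for $V_m$, and $\Delta$ is the Laplacian. We write $n_m=d-\dim V_m$ and $t_m=|Q_mX|^2$, dropping the subscript when one model is under discussion.

# Chapter 2. Minimax Mixtures for the Multivariate Normal Mean

## 2.1 General Mixture

### 2.1.1 Risk Estimate

We use Stein's (1981) identity. If $g$ is locally Lipschitz, and $g$ and its derivative are polynomially bounded, then
$$\hat r=d+|g|^2-2\nabla\cdot g$$
is unbiased for the risk of $X-g(X)$.

For the mixture (1.1), let $w(dV)=e^{-\beta\hat r_V}\pi(dV)/q$. Then
$$g=\int Q_VX\,w(dV)=-\frac{\nabla\log q}{2\beta}.$$
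This function is smooth, with $|g|\le|X|$ and derivative $O(1+|X|^2)$. The next result is Leung's risk calculation, written for a general prior.

**[2.1] PROPOSITION.** *The mixture has the unbiased risk estimate*
$$\hat r=d+\frac{\Delta q}{\beta q}+(1-4\beta)|g|^2.\tag{2.2}$$
*If $\beta\le1/4$, then*
$$\hat r\le-\beta^{-1}\log q.\tag{2.3}$$

*Proof:* We have $-2\nabla\cdot g=\beta^{-1}\Delta\log q=\Delta q/(\beta q)-4\beta|g|^2$, which gives (2.2). Differentiating under the integral,
$$\frac{\Delta q}{\beta q}=\int\big[4\beta|Q_VX|^2-2(d-\dim V)\big]\,w(dV).$$
Hence
$$\hat r=\int\hat r_V\,dw-(1-4\beta)\int|Q_VX-g|^2\,dw .$$
Finally, $\beta\int\hat r_V\,dw=-\log q-D(w\|\pi)$, and the Kullback–Leibler divergence $D$ is non-negative. □

At $\beta=1/4$, therefore, a lower bound on $q$ gives an oracle inequality, and $\Delta q\le0$ gives minimaxity.

### 2.1.2 A Necessary Condition

A risk estimate can exceed $d$ at some points while its mean never does. To rule out minimaxity we work with the bias instead, as Stein (1956) did.

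**[2.4] LEMMA.** *If the mixture is minimax, then $U(\theta)=\exp\{\mathbb E_\theta\log q(X)/(4\beta)\}$ is superharmonic.*

*Proof:* For $\ell=\log U$ we have $\nabla\ell=-\frac12\mathbb E_\theta g$ and $\Delta\ell=-\frac12\mathbb E_\theta\nabla\cdot g$. By Jensen's inequality,
$$0\ge\mathbb E_\theta\big[|g|^2-2\nabla\cdot g\big]\ge4|\nabla\ell|^2+4\Delta\ell=4\Delta U/U.\qquad\square$$

We also need a standard fact. A positive continuous superharmonic function $h$ on $\mathbb R^n$ satisfies $h(\theta)\ge c|\theta|^{-(n-2)_+}$ for $|\theta|\ge1$, with some $c>0$. For $n\le2$ such a function is constant. For $n\ge3$ the bound follows from the minimum principle outside the unit ball.

**[2.5] THEOREM (Necessary Condition).** *Suppose the mixture (1.1) is minimax. Let $V$ have codimension $n$, and suppose that the proper subspaces of $\mathbb R^d$ containing $V$ have positive total prior mass. Let $j<n$ be the largest integer with*
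$$\pi\{W:\ W\supseteq V,\ \dim W=\dim V+j\}>0 .$$
*Then $j\ge1$, and:*

*(a) if $\pi\{\mathbb R^d\}>0$, then $j\ge2$;*

*(b) if $\pi\{\mathbb R^d\}=0$, then $n-j\le4\beta(n-2)$.*

*In particular, $j\ge2$ whenever $\beta\le1/4$.*

*Proof:* We first discard the models that do not contain $V$. Each of them meets $V$ in a Lebesgue-null subset of $V$. By Fubini's theorem there is $v\in V$ with $\pi\{W:v\in W,\ W\not\supseteq V\}=0$. (Take $v=0$ if $V=\{0\}$.) As $L\to\infty$, dominated convergence gives
$$q(Lv+x)\to q_V(x):=\int_{W\supseteq V}e^{-\beta\hat r_W(x)}\,\pi(dW).$$
Moreover,
$$\pi\{W\supseteq V\}\,e^{-\beta(|x|^2+d)}\le q_V(x)\le q(Lv+x)\le e^{\beta d}.$$
So $U(Lv+\theta)$ converges boundedly to $U_V(\theta)=\exp\{\mathbb E_\theta\log q_V/(4\beta)\}$, which inherits the mean-value inequality from Lemma 2.4. The function $U_V$ is smooth and depends only on $Q_V\theta$. It is therefore superharmonic on $V^\perp\cong\mathbb R^n$.

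Write $q_V=c_0+q_1$, where $c_0=\pi\{\mathbb R^d\}e^{-\beta d}$ and $q_1>0$ comes from the proper subspaces. Then $h=U_V-c_0^{1/(4\beta)}$ is positive and superharmonic. Jensen's inequality gives
$$h(\theta)\le(c_0+\mathbb E_\theta q_1)^{1/(4\beta)}-c_0^{1/(4\beta)}.$$

A Gaussian integral shows that
$$\mathbb E_\theta e^{-\beta|Q_WX|^2}\le\exp\{-\beta|Q_W\theta|^2/(1+2\beta)\}.$$
Let $\theta$ be uniform on the sphere of radius $R$ in $V^\perp$, and let $W\supseteq V$ have dimension $\dim V+i$. For $1\le i<n$, the ratio $|Q_W\theta|^2/R^2$ is $\mathrm{Beta}(\frac{n-i}2,\frac i2)$, so the last bound has mean $O(R^{i-n})$. For $i=0$ the ratio is 1, and the bound is exponentially small.

Consequently, the minimum of $h$ on this sphere is $O(R^{j-n})$ if $c_0>0$, and $O(R^{(j-n)/(4\beta)})$ if $c_0=0$. If $j=0$, it decays faster than every power of $R$. Comparison with the lower bound $cR^{-(n-2)_+}$ forces $n\ge3$ and gives all the assertions. □

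**[2.6] COROLLARY.** *Let $\pi$ be carried by countably many models, with $\pi\{\mathbb R^d\}<1$. Then the mixture is not minimax for any $\beta$.*

*Proof:* Among the proper subspaces of positive mass, take $V$ of largest dimension. It has $j=0$. □

**[2.7] EXAMPLE (All Subsets).** The most symmetric class of subset models contains all $2^d$ coordinate subsets, with equal prior masses. Its mixture applies the one-dimensional mixture to each coordinate separately. By Corollary 2.6 with $d=1$, its supremum risk is $(1+c_\beta)d$ for some $c_\beta>0$. So symmetry leaves an excess proportional to $d$. ∥

## 2.2 Mixing with Noise Regressors

### 2.2.1 Risk Estimate for the Mixture

Add $j$ noise regressors to a model with $n>j$. Their projections onto $V_m^\perp$ span a uniformly distributed $j$-dimensional subspace. The residual sum of squares is therefore $tB_j$, where $B_j\sim\mathrm{Beta}(\frac{n-j}2,\frac j2)$ and $B_0=1$. Thus $q=\sum_m\pi_mq_m$, with
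$$q_m=e^{-\beta[d-2(n-j)]}f_j(\beta t),\qquad f_j(z)=\mathbb E\,e^{-zB_j}.\tag{2.8}$$
If $n\le j$, the enlarged model is almost surely $\mathbb R^d$, and $q_m=e^{-\beta d}$.

Put $w_m=\pi_mq_m/q$ and $g_m=-\nabla\log q_m/(2\beta)$, so that $g=\sum_mw_mg_m$. Then $g_m=0$ if $n\le j$. Otherwise
$$g_m=\gamma(\beta t)\,Q_mX,\qquad \gamma=-f_j'/f_j\in[0,1].$$
For $j=2$ the density of $B_2$ is $as^{a-1}$ with $a=(n-2)/2$, which gives (1.3).

The number two enters through the next identity, a form of Kummer's equation. It says that the Laplacian removes two noise regressors and changes the sign.

**[2.9] LEMMA.** *For $2\le j<n$, as functions of $X$,*
$$\Delta\,[f_j(\beta t)]=-2\beta(n-j)\,f_{j-2}(\beta t).$$

*Proof:* Let $a=(n-j)/2$, and write $(a)_i$ for the rising factorial. The Beta moments give
$$f_j(\beta t)=\sum_{i\ge0}\frac{(a)_i}{(n/2)_i}\,\frac{(-\beta t)^i}{i!}.$$
Apply $\Delta t^i=4i(i-1+n/2)t^{i-1}$ term by term. The result is $-4\beta a$ times the same series with $a+1$ in place of $a$. □

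To find the exact range of $\beta$ we need a quantitative version. It uses a monotonicity argument of the kind in Baranchik (1970).

**[2.10] LEMMA.** *Let $2\le j<n$ and $\rho(z)=2z\gamma(z)$. Then $z^{(n-j)/2}f_j(z)$ and $\rho(z)$ are non-decreasing, and $0<\rho(z)<n-j$ for $z>0$. Where $t>0$,*
$$\frac{\Delta q_m}{\beta q_m}<-4\beta\,\frac{j-2}{n-j}\,|g_m|^2 .$$

*Proof:* With $a=(n-j)/2$, a change of variable shows that $z^af_j(z)$ is a constant multiple of
$$\int_0^zy^{a-1}e^{-y}(1-y/z)^{j/2-1}\,dy,$$
which increases with $z$.

The normalized integrand is a density with mean $\rho(z)/2$. Since $j\ge2$, these densities have a monotone likelihood ratio in $z$, so $\rho$ is non-decreasing. Each is a $\mathrm{Gamma}(a)$ density reweighted by a non-constant, non-increasing function. Hence $\rho/2<a$.

Now $\nabla\log q_m=-\rho\,Q_mX/t$, so
$$\frac{\Delta q_m}{q_m}=\frac{\rho^2-(n-2)\rho}{t}-2\beta\rho'
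<\frac{\rho^2}{t}\Big(1-\frac{n-2}{n-j}\Big).$$
Substitute $\rho^2/t=4\beta^2|g_m|^2$. □

**[2.11] PROPOSITION.** *Let $2\le j<d$ and $F=\sum_mw_m|g_m|^2$. Then*
$$\hat r-d\le F\,\psi(\beta),\qquad \psi(\beta)=(1-4\beta)_+-4\beta\,\frac{j-2}{d-j}.\tag{2.12}$$
*The inequality is strict almost everywhere if some $n_m>j$.*

*Proof:* In (2.2) write $\Delta q/q=\sum_mw_m\Delta q_m/q_m$. Apply Lemma 2.10 with $n_m\le d$, and use $|g|^2\le F$. □

### 2.2.2 Risk Bounds

**[2.13] THEOREM (Minimax Region).** *Let $0\le j<d$. The mixture with $j$ noise regressors is minimax for every finite class and every prior if and only if*
$$j\ge2\qquad\text{and}\qquad4\beta(d-2)\ge d-j .$$
*In that case its risk is below $d$ at every $\theta$, provided some $n_m>j$.*

*Proof:* The conditions give $\psi(\beta)\le0$, so sufficiency and strictness follow from Proposition 2.11.

For necessity, apply Theorem 2.5 with $V=\{0\}$. Part (a), for the class consisting of $\{0\}$ and $\mathbb R^d$, gives $j\ge2$. Part (b), for the class consisting of $\{0\}$ alone, gives the second condition. □

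**[2.14] THEOREM (Minimax Mixture Risk Bound).** *With two noise regressors and $\beta=1/4$, the unbiased risk estimate is*
$$\hat r=d-\frac2{e\,q}\sum_m\pi_m(n_m-2)_+\,e^{-\hat r_m/4},$$
*and*
$$\mathbb E|\hat\theta-\theta|^2\le d\wedge\min_m\Big[r_m+(n_m\wedge2)+4\log\frac1{\pi_m}\Big].$$

*Proof:* Lemma 2.9 gives $\Delta q_m=-(2e)^{-1}(n_m-2)_+e^{-\hat r_m/4}$. With (2.2), this proves the formula and the bound $d$.

The noise regressors raise the dimension of $V_m$ by $n_m\wedge2$ and cannot increase its residual sum of squares. So
$$q\ge\pi_m\exp\{-[\hat r_m+2(n_m\wedge2)]/4\}.$$
This would give twice the claimed additive term. To remove the factor, apply Jensen's inequality to the noise in (2.3):
$$\hat r\le4\log\frac1{\pi_m}-4\log q_m\le4\log\frac1{\pi_m}+\mathbb E_\xi\,\hat r_{V_m+\operatorname{span}(\xi_1,\xi_2)}.$$
Now take the expectation over $X$. Each enlarged model has risk at most $r_m+(n_m\wedge2)$. □

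**[2.15] EXAMPLE (Sparse Regression).** Take any design with $p$ columns and rank $d\ge3$. Give each subset of $k$ columns prior mass proportional to $2^{-k}/\binom pk$. Then (1.3) has risk strictly below that of least squares at every $\theta$. Writing $k_m$ for the size of subset $m$, it also satisfies
$$\mathbb E|\hat\theta-\theta|^2\le5+\min_m\Big[|Q_m\theta|^2+k_m+4k_m\log\frac{2ep}{k_m\vee1}\Big].\qquad\|$$

For fixed $j$, Theorem 2.13 excludes every $\beta<1/4$ once $d$ is large. The oracle inequality excludes every $\beta>1/4$.

**[2.16] PROPOSITION.** *Fix $j\ge2$ and $\beta>1/4$. Take the first two coordinate axes as models, with equal prior masses, and add $j$ noise regressors. Then $\mathbb E|\hat\theta-\theta|^2-(r_1\wedge r_2)$ is unbounded above over $d$ and $\theta$.*

*Proof:* Fix $\theta=(\theta_1,\theta_2,0,\dots,0)$, so that $r_1=1+\theta_2^2$ and $r_2=1+\theta_1^2$. Let $d\to\infty$. Almost surely $t_1/d$ and $t_2/d$ tend to 1.

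The coefficient $\gamma(\beta t)$ is the mean of the density on $(0,1)$ proportional to
$$s^{(n-j)/2-1}(1-s)^{j/2-1}e^{-\beta ts},\qquad n=d-1.$$
When $t/d\to1$, Laplace's method shows that it tends to the maximizer of $\frac12\log s-\beta s$ on $(0,1]$. This maximizer is $\alpha=1\wedge\frac1{2\beta}$.

If $\beta>1/2$, the loss on the last $d-2$ coordinates is asymptotic to $(1-\alpha)^2d$, and Fatou's lemma finishes the proof.

If $\beta\le1/2$, then $\alpha=1$, and
$$\log\frac{w_1}{w_2}=\beta\int_{t_1}^{t_2}\gamma(\beta t)\,dt\to\beta(X_1^2-X_2^2).$$
The first two coordinates of $\hat\theta$ thus converge to $(wX_1,(1-w)X_2)$, where $w=\Lambda(\beta(X_1^2-X_2^2))$ and $\Lambda$ is the logistic function. By Fatou's lemma it suffices to treat this planar estimator.

Put $Y=(X_1+X_2)/\sqrt2$ and $Y'=(X_1-X_2)/\sqrt2$, and choose $\theta$ so that their means are $L>0$ and $s>0$. Then $w=\Lambda(2\beta YY')$ and $r_2-r_1=2Ls$. The planar loss equals the weighted average of the two component losses minus $w(1-w)(Y^2+Y'^2)$. So its risk exceeds $r_1$ by at least
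$$-1+2Ls\,\mathbb E(1-w)-\mathbb E\big[w(1-w)(Y^2+Y'^2)\big].$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. As $L\to\infty$, we have $\mathbb E(1-w)\to\Phi(-s)$, and the term in $Y'^2$ stays bounded. Also
$$|Y|\,\mathbb E[w(1-w)\mid Y]=\frac1{2\beta}\int\Lambda'(u)\,\phi\Big(\frac u{2\beta Y}-s\Big)du$$
is bounded and tends to $\phi(s)/(2\beta)$ as $|Y|\to\infty$.

The lower bound, divided by $L$, therefore tends to $2s\Phi(-s)-\phi(s)/(2\beta)$. This is positive for large $s$, because $s\Phi(-s)/\phi(s)\to1$ and $4\beta>1$. □

## 2.3 Mixing Shrinkage Estimators

Leung expects his other mixture to remain minimax beyond $\beta=1/8$ (the remark after his Corollary 2.48). We confirm this up to four times that value.

Each model now splits the coordinates into two sets of size at least 3. On a set of size $k$ with sum of squares $t$, let $\gamma=1\wedge\frac{k-2}t$. The component $X-g_m$ multiplies the coordinates in that set by $1-\gamma$. The continuous risk estimate $\hat r^c_m$ is the sum of $(t-k+2)\gamma$ over the two sets. The weights are $w_m\propto\pi_me^{-\beta\hat r_m^c}$.

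**[2.17] THEOREM.** *The two-set shrinkage mixture is minimax for every class, every prior and every $\beta\le1/2$.*

*Proof:* On each set, $g_m=\gamma X$ and $\nabla\hat r_m^c=2\gamma^2X$. Hence $|\nabla\hat r^c_m|\le2|g_m|$.

A set with $t>k-2$ contributes $(k-2)^2/t$ to both $\nabla\cdot g_m$ and $|g_m|^2$. A set with $t<k-2$ contributes $k$ and $t$ respectively. Hence $\nabla\cdot g_m\ge|g_m|^2$ almost everywhere.

Let $g=\sum w_mg_m$, $F=\sum w_m|g_m|^2$ and $v=\sum w_m|g_m-g|^2=F-|g|^2$. By Stein's identity and the Cauchy–Schwarz inequality,
$$\begin{aligned}\hat r-d&=|g|^2-2\sum_m w_m\nabla\cdot g_m+2\beta\sum_m w_m\nabla\hat r_m^c\cdot(g_m-g)\\&\le-F-v+4\beta\sqrt{Fv}\ \le\ 0.\qquad\square\end{aligned}$$

# Chapter 3. Controlling the Cost of Minimaxity

## 3.1 Models of Large Codimension

When a model leaves many residual dimensions, it is cheaper to add many noise regressors with a very small prior probability. In this section $\beta=1/4$.

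**[3.1] DEFINITION.** For $n\ge4$ let $j=\lfloor n/2\rfloor+1$, and set
$$G_n=\mathbb E\exp\Big\{-\frac n2\,(B_{j-2}-\mathbb EB_{j-2})\Big\},\qquad \eta_n=\frac{2n}{(n-j)(j-2)\,G_n}.$$
Put $c(n)=2\wedge4\log(1+\eta_n)$ for $n\ge4$, and $c(n)=n\wedge2$ for $n\le3$. ◁

Jensen's inequality gives $G_n\ge1$, so $\eta_n\le8n/[(n-1)(n-3)]$. Laplace's method gives
$$\frac{\log G_n}{n}\to\max_{0<s<1}\Big[\frac14\log\big(4s(1-s)\big)-\frac12\Big(s-\frac12\Big)\Big]=0.056\ldots,$$
with the maximum at $s=1-1/\sqrt2$. Thus $c(n)$ decays exponentially.

**[3.2] LEMMA.** *With these choices, $e^{-t/4}+\eta_ne^{-j/2}f_j(t/4)$ is superharmonic in $X$.*

*Proof:* Put $y=(t-2n)/4$. By Lemma 2.9 the Laplacian is
$$ye^{-t/4}-\eta_n\,\frac{n-j}2\,e^{-j/2}f_{j-2}(t/4).$$
This is negative for $y\le0$, so suppose $y>0$, that is, $t/4>n/2$.

The function $z\mapsto\mathbb Ee^{-z(B_{j-2}-\mathbb EB_{j-2})}$ is convex with zero slope at 0. It is therefore non-decreasing for $z\ge0$. Since $\mathbb EB_{j-2}=1-(j-2)/n$,
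$$e^{-j/2}f_{j-2}(t/4)\ge G_n\,e^{-t/4}\,e^{\,y(j-2)/n-1}\ge G_n\,e^{-t/4}\,\frac{y(j-2)}n .$$
The definition of $\eta_n$ now makes the Laplacian non-positive. □

**[3.3] THEOREM.** *For every finite class and prior, there is an explicit mixture of the form (1.1) with*
$$\mathbb E|\hat\theta-\theta|^2\le d\wedge\min_m\Big[r_m+c(n_m)+4\log\frac1{\pi_m}\Big].$$

*Proof:* If $c(n_m)=n_m\wedge2$, add two noise regressors to $V_m$. Otherwise add $\lfloor n_m/2\rfloor+1$ of them with probability $\eta_{n_m}/(1+\eta_{n_m})$, and none with the remaining probability.

By Lemmas 2.9 and 3.2, each model contributes a superharmonic term to $q$. So (2.2) gives minimaxity.

For a model of the first kind, the oracle bound follows as in Theorem 2.14. For one of the second kind, insert $q\ge\pi_me^{-\hat r_m/4}/(1+\eta_{n_m})$ into (2.3). □

The following lower bounds apply to all estimators, and already to a class with a single model.

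**[3.4] PROPOSITION.** *Let $V$ have codimension $n\ge1$. Suppose a minimax estimator $\delta$ has risk at most $r_V+c$ for all $\theta\in V$. Then $c\ge ne^{-4n}$. If $n\le2$, then $c\ge n$.*

*Proof:* We first reduce to $V=\{0\}$. Let $k=\dim V$, and give $P_V\theta$ the prior $N_k(0,\tau^2I)$. For fixed $Q_V\theta$, the part of the loss in $V$ has average at least $k\tau^2/(1+\tau^2)$.

Average $Q_V\delta$ over the marginal law of $P_VX$. This gives an estimator $\delta_\tau$ on $V^\perp\cong\mathbb R^n$. Its risk is at most $n+k/(1+\tau^2)$ everywhere, and at most $c+k/(1+\tau^2)$ at 0.

Along a sequence $\tau\to\infty$, these estimators converge weakly in $L^2(N_n(0,I))$ to some $\delta_\infty$. At each parameter value the risk is convex in the estimator, and lower semicontinuous on this space by Fatou's lemma. It is therefore weakly lower semicontinuous. So $\delta_\infty$ is minimax on $\mathbb R^n$, with risk at most $c$ at 0.

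For $n\le2$, the estimator $X$ is admissible (Stein, 1956), which forces $c\ge n$.

For general $n$, use the two-point argument of Brown and Low (1996). If $|\mu|^2=4n$, minimaxity and the Cauchy–Schwarz inequality give
$$\sqrt n=|\mu|-\sqrt n\le\mathbb E_\mu|\delta_\infty|\le\big(c\,e^{|\mu|^2}\big)^{1/2}.\qquad\square$$

## 3.2 Unknown Variance

Suppose now that $X\sim N_d(\theta,\sigma^2I)$, and that $S\sim\sigma^2\chi^2_\nu$ is independent of $X$, with $\nu\ge1$. Let $N=d+\nu$ be the sample size and $\hat\sigma^2=S/N$. In (1.1), replace $\hat r_V$ by $|Q_VX|^2/\hat\sigma^2+2\dim V$.

**[3.5] THEOREM.** *With three noise regressors and $\beta\ge1/2$, this mixture has risk at most $d\sigma^2$ for every finite class, every prior and every $(\theta,\sigma)$.*

*Proof:* If $d\le3$ the estimator is $X$, so let $d\ge4$. By scale equivariance take $\sigma=1$.

Given $S$, the estimator is a mixture as in Section 2.2, with parameter $b=\beta N/S$ and suitably changed prior masses. Its weights are $w_m\propto p_mf_3(bt_m)$, where the constants $p_m$ do not depend on $S$. Here $f_3$ is that of model $m$, and is read as 1 if $n_m\le3$. By (2.12), it suffices to show that $\mathbb E_S[F(b)\psi(b)]\le0$ for each $X$.

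Fix $X$. For $n_m>3$, Lemma 2.10 shows that $b^{(d-3)/2}f_3(bt_m)$ and $b^2|g_m|^2$ are non-decreasing in $b$. The normalizing sum of the weights is non-increasing in $b$. Hence $H(b)=b^{(d+1)/2}F(b)$ is non-decreasing.

The function $\psi$ decreases strictly and has a single zero $b_0$. Therefore
$$F(b)\psi(b)\le H(b_0)\,b^{-(d+1)/2}\psi(b).$$
The factor $b^{-(d+1)/2}$ turns the $\chi^2_\nu$ density into a multiple of the density of $T\sim\chi^2_{N+1}$. So we need only check the sign of
$$\mathbb E\,\psi\Big(\frac{\beta N}T\Big)\le\mathbb E\,\psi\Big(\frac N{2T}\Big)\le\frac{\mathbb E(T-2N)_+}{2N}-\frac{2N}{(N-1)(d-3)}.$$

Apply $(u-a)_+\le u^2/(4a)$ with $u=T-N-1$ and $a=N-1$. This gives $\mathbb E(T-2N)_+\le\frac{N+1}{2(N-1)}\le1$. The last display is thus at most $\frac1{2N}-\frac2{d-3}<0$. □

# Chapter 4. Discussion

## 4.1 Bayesian Considerations

Take $d\ge3$, the single model $\{0\}$, two noise regressors, and the Akaike value $\beta=1/2$. By (2.8),
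$$q(X)\propto\int_0^1s^{d/2-2}e^{-s|X|^2/2}\,ds .$$
This is the marginal density under Stein's harmonic prior $|\theta|^{2-d}$. It reflects the classical fact that Lebesgue measure on a uniformly random plane averages to that prior.

The Akaike-weighted average of regressions on two columns of noise is therefore exactly the harmonic-prior estimator. That estimator is admissible (Brown, 1971) and dominates the James–Stein estimator (Kubokawa, 1991). With several models one obtains a multiple shrinkage estimator of the type in George (1986b).

George's minimax estimators and Leung's least-squares mixtures thus belong to one family, indexed by $j$ and $\beta$. For $j=2$, minimaxity holds for all classes exactly when $\beta\ge1/4$. An oracle inequality with a remainder depending only on the prior holds exactly when $\beta\le1/4$. The Bayes value $\beta=1/2$ has only the first property, and (1.3) has both.

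## 4.2 Concluding Remarks

The integral over the noise should be evaluated through (1.3). By Corollary 2.6, replacing it with finitely many simulated regressors loses exact minimaxity.

Several questions remain open. Theorem 2.5 is a necessary condition for general priors, and we have a complete characterization only for the noise-regressor construction. We do not claim that the coefficient 4 of the logarithm is optimal among all estimators, or that $1/2$ is the exact threshold in Theorem 2.17. For unknown variance we have proved minimaxity but no oracle inequality, and we do not know whether two noise regressors suffice.
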